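# The Exact Penalty for Selecting the Number of Principal Components on a Shaped Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible principal component analysis (FPCA) fits a low-rank exponential family model to the entries of an $n\times p$ array that lie in a region $\mathcal S$. Existing consistency theorems for its information criterion require the tuning parameter $\kappa$ to diverge. We find the exact critical value for regions with piecewise monotone boundaries. It is $\kappa^*=\Lambda(\mathcal S)/(n+p)\le 2$, where $\Lambda(\mathcal S)$ is given by a concave program that involves only the shape of the region. Below $\kappa^*$, the criterion overfits in every exponential family. Above $\kappa^*$, it is consistent for normal data and for families with dispersion at most $\log^{-4}(n+p)$. A sufficiently large constant is consistent in the remaining families. The squared signal strength need only be of larger order than $n+p$. Whenever the threshold is exact, AIC is consistent unless the region nearly contains a perfect matching between rows and columns.

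## 1 Introduction

Principal component analysis (PCA) is usually applied to a complete matrix of continuous observations. Zhang, Yang, Song and Su [16] introduced FPCA, which allows exponential family observations on a subset $\mathcal S$ of the matrix. They select the number of principal components (PCs) by a generalized information criterion (GIC) with penalty $\kappa k(n+p-k)$. Their Theorem 2 asserts consistency when $\kappa/\sqrt{2\log|\mathcal S|}\to\infty$ and the singular values are at least of order $|\mathcal S|$, among other conditions. They therefore recommend BIC and discard AIC. Two questions remain: how small the penalty can be, and how the answer depends on the region.

We answer both by computing the maximized likelihood to first order. The argument in [16] uses a $\chi^2$ approximation, under which a superfluous PC reduces the deviance by about $n+p$. We show that, for normal data and for small dispersion, the reduction is
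$$
\Lambda(\mathcal S)=\max_{\pi}\Big(\sum_i\sqrt{\pi_{i\cdot}}+\sum_j\sqrt{\pi_{\cdot j}}\Big)^2. \tag{1}
$$
The maximum is over probability distributions $\pi$ on $\mathcal S$, with marginals $\pi_{i\cdot}$ and $\pi_{\cdot j}$. For every family, (1) is a lower bound. The constant does not depend on the true factors or on the variances of the entries.

In the literature, the closest consistency theorem is due to Chen and Li [8]. It treats exponential families with independently missing entries. Like the criteria of Bai and Ng [2], it needs $\kappa\to\infty$, and it does not cover a deterministic region with a hole. Sharp constants are available when the problem reduces to eigenvalues. For complete normal matrices, the penalty $(\sqrt n+\sqrt p)^2$ per component appears in [6, 10], and AIC and BIC are studied in [3]. Eigenvalue thresholds are given in [12] for rescaled count matrices and in [15] for randomly missing entries. The likelihood on a region has no such spectral form. The fitted factors can concentrate on any part of the region, and (1) records the best way for them to do so.

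Our proof borrows from spin glass theory. If the norms of a rank-one fit are fixed on finitely many blocks, its best correlation with Gaussian noise is the ground state of a multi-species spherical model. Huang and Sellke [11, Appendix B] give this ground state, using [4] for the upper bound. We also use [4], but must handle free norms, several components, curved boundaries, non-normal noise and the fitted true components.

Our assumptions are weaker than those of [16] on the penalty and on the size of the signal. They are more specific in other respects. The link is canonical, $n$ and $p$ are comparable, the number of candidates is fixed, and the boundary is piecewise monotone. We also bound the parameters and assume that the factors are locally nondegenerate. Some assumption of the last kind is unavoidable: the conditions of [16] allow a signal that vanishes on $\mathcal S$, whose rank cannot be estimated.

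Section 2 contains the model, the theorems and their proofs. Section 3 evaluates the critical value for specific regions. Section 4 discusses what remains open.

## 2 Method

We state the model in Section 2.1 and study $\Lambda(\mathcal S)$ in Section 2.2. We compute the maximized likelihood in Section 2.3 and deduce the selection theorem in Section 2.4.

Throughout, $N=n+p$ and $L=\log N$. The letters $c$ and $C$ denote positive constants independent of $N$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\mathcal A}$ for its restriction to a set of cells, and $\circ$ for the entrywise product.

### 2.1 Statistical Model

The observations $x_{ij}$, $(i,j)\in\mathcal S$, are independent with densities
$$
\exp\big[\{x\theta_{ij}-\psi(\theta_{ij})\}/\phi_j+c(x,\phi_j)\big].
$$
The true parameter matrix is $\Theta_0=q\mathbf 1\gamma^\top+UV^\top$, where $U$ and $V$ have $k_0$ columns and rows $u_i$ and $v_j$. The simple FPCA model of [16] has $q=0$. The covariance and correlation models have $q=1$. Put $\bar U=U$ if $q=0$ and $\bar U=[\mathbf 1,U]$ if $q=1$.

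The candidate model $\mathcal M_k$ consists of the matrices $\Theta=q\mathbf 1\tilde\gamma^\top+\tilde U\tilde V^\top$ with $k$ factors such that $\theta_{ij}\in\mathcal H$ on $\mathcal S$ and $|\theta_{ij}|\le R:=N^{\log N}$ everywhere. The interval $\mathcal H$ is specified below.

**Definition 1.** A *staircase* is a set $\{(i,j):j\in J,\ i_0\le i\le f(j)\}$, where $J$ is an interval and $f\ge i_0$ is monotone, or such a set with the order of the rows reversed.

We assume the following as $N\to\infty$.

**(C1)** We have $n\asymp p$ and $k_0\le K$, with $K$ fixed. The $\phi_j$ are uniformly comparable to a number $\phi\in[N^{-C},C]$. Their estimators satisfy $\max_j|\hat\phi_j/\phi_j-1|\to0$ in probability.

**(C2)** In the normal case, $\mathcal H=\mathbb R$ and $|\gamma_j|,\|u_i\|,\|v_j\|\le N^C$. Otherwise, these quantities are bounded, and $\mathcal H$ is a fixed compact interval in the interior of the natural parameter space, with $\psi''>0$. The true parameters on $\mathcal S$ then stay a fixed distance inside $\mathcal H$.

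**(C3)** The region is a disjoint union of at most $B\le N^{1/5}$ staircases. Put $h=N/(BL^4)$. For some $w\ge h$, all but $o(N)$ rows and columns contain a *run* of $w$ consecutive cells of $\mathcal S$.

**(C4)** There is $s=s_N>0$ such that, for every interval $A$ of at least $h$ rows or columns, respectively,
$$
\sum_{i\in A}(u_i-q\bar u_A)(u_i-q\bar u_A)^\top\succeq s|A|I,\qquad \sum_{j\in A}v_jv_j^\top\succeq s|A|I.
$$
Here $\bar u_A$ is the mean over $A$. The signal strength $d^2=s^2w^2/\phi$ satisfies $d^2/N\to\infty$. If $k_0=0$, take $s=1$.

A disc or a fixed union of rectangles needs $B=O(1)$. A polygon needs $B=O(L)$, by dyadic subdivision at its corners. For these shapes, $w/N$ may tend to zero arbitrarily slowly. If the factors are evenly spread and of comparable strength, (C4) then asks only that the squared $k_0$th singular value be of larger order than $\phi N$. This is the order of the squared operator norm of the noise.

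### 2.2 The Shape Constant

Let $F(\pi)$ be the sum inside the parentheses in (1), and write $\Lambda=\Lambda(\mathcal S)$. Let $N'$ be the number of nonempty rows and columns. Let $\nu$ be the largest number of cells of $\mathcal S$ with no two in the same row or column.

**Lemma 1.**

(a) $N'\le\Lambda\le(\sqrt n+\sqrt p)^2\le2N$.

(b) $\Lambda$ is the minimum of $\sum_i1/y_i+\sum_j1/z_j$, summed over nonempty rows and columns, over positive numbers with $y_i+z_j\le1$ on $\mathcal S$.

(c) If $\mathcal S$ contains $n_l\times p_l$ product sets with disjoint rows and disjoint columns, then $\Lambda\ge\sum_l(\sqrt{n_l}+\sqrt{p_l})^2$.

(d) $4\nu\le\Lambda\le(\sqrt\nu+\sqrt{N-\nu})^2$.

(e) Under (C3), a maximizer $\pi^*$ of (1) gives mass $o(1)$ to any set of $o(w)$ rows or columns.

**Proof.** For (a), choose one cell in each nonempty row and column, and give each choice mass $1/N'$. The upper bound is the Cauchy–Schwarz inequality.

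The same inequality gives $F(\pi)^2\le\sum1/y_i+\sum1/z_j$ for feasible $y,z$. A maximizer has positive marginals on nonempty rows and columns. Its first-order conditions are
$$
(\pi^*_{i\cdot})^{-1/2}+(\pi^*_{\cdot j})^{-1/2}\le\sqrt\Lambda\quad\text{on }\mathcal S,\qquad\text{with equality if }\pi^*_{ij}>0. \tag{2}
$$
Taking $y_i=(\Lambda\pi^*_{i\cdot})^{-1/2}$ and $z_j=(\Lambda\pi^*_{\cdot j})^{-1/2}$ proves (b).

For (c), spread mass proportional to $(\sqrt{n_l}+\sqrt{p_l})^2$ uniformly on the $l$th set. This also gives $\Lambda\ge4\nu$. By König's theorem, some $\nu$ rows and columns cover $\mathcal S$. In (b), assign them $t=\sqrt\nu/(\sqrt\nu+\sqrt{N-\nu})\le1/2$, and assign $1-t$ to the others. This proves (d).

For (e), suppose $\pi^*_{ij}>0$. By (2), row $i$ has the smallest marginal among the rows observed in column $j$. Thus $\pi^*_{i\cdot}\le1/w$ if column $j$ has a run. Also, $\pi^*_{i\cdot}>4/\Lambda$ forces $\pi^*_{\cdot j}<4/\Lambda$. Hence the rows with marginal above $\max(1/w,4/\Lambda)$ put all their mass in $o(N)$ columns, each of mass at most $4/\Lambda$. Their total mass is $o(1)$. Every other row has mass at most $C/w$. Columns are treated in the same way. $\diamondsuit$

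### 2.3 Maximum Likelihood Estimation

Let $\ell(\Theta)$ be the loglikelihood evaluated with the $\hat\phi_j$, and put
$$
\Gamma_k=2\Big\{\sup_{\Theta\in\mathcal M_k}\ell(\Theta)-\ell(\Theta_0)\Big\}.
$$
We need one lemma for the boundary and one for the noise.

A *grid* partitions the rows and the columns into at most $N^{1/4}$ sets in total, called *strips*. A *tile* is the product of a row strip and a column strip. Sums over $a$ alone run over strips of both kinds.

Strip $a$ has size $n_a$. For a matrix $D$, let $D_a$ be its restriction to strip $a$, transposed for a column strip so that $D_a$ always has $n_a$ rows. Call $D$ *$r$-tiled* if every $D_a$ has rank at most $r$. Multiplying each tile by a scalar preserves this property. Let $\Pi_a$ project $\mathbb R^{n_a}$ onto the column space of the restriction to $a$ of $\bar U$ (row strips) or $V$ (column strips).

A grid is *coarse* if its strips are at most $CBL^3$ intervals, which we call *bands*. There are at most $\exp(CBL^4)$ coarse grids. For a coarse grid, let $\mathcal S^+$ be the union of the tiles that meet $\mathcal S$. Let $\partial$ be the union of those that meet both $\mathcal S$ and its complement.

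**Lemma 2.** Fix $r$, and let $z_1,\dots,z_n\in\mathbb R^r$ have entries bounded by $R$. There is a coarse grid such that, for it and its refinements, for all $j$ and $y$,
$$
\sum_{i:(i,j)\in\partial}(z_i^\top y)^2\le L^{-1}\sum_{i:(i,j)\in\mathcal S}(z_i^\top y)^2+BR^{-5}\|y\|^2.
$$
The same holds with rows and columns exchanged.

**Proof.** We use a determinant potential, as in the rarely switching algorithm of [1]. For one staircase and $t\ge i_0$, put $G_t=R^{-5}I+\sum_{i=i_0}^tz_iz_i^\top$. The level $\lfloor\log\det G_t/\log(1+1/L)\rfloor$ is nondecreasing and takes $O(L^3)$ values. On a level set $[t^-,t^+]$, we have $G_{t^+}\succeq G_{t^-}$, and the ratio of determinants is at most $1+1/L$. Therefore $G_{t^+}-G_{t^-}\preceq G_{t^-}/L$.

Cut the rows before $i_0$ and after every $t^-$ and $t^+$. Cut the columns at the ends of $J$ and wherever the level of $f(j)$ changes. In a column with $f(j)\in[t^-,t^+]$, the partially covered tiles lie in the rows $(t^-,t^+]$. They contribute at most $y^\top G_{f(j)}y/L$.

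Now take the common refinement over all staircases. Every tile in $\partial$ is partially covered by some staircase, so summing proves the bound. Refinement only shrinks $\partial$, and the transpose of a staircase is a staircase. $\diamondsuit$

From now on, random bounds hold with probability tending to one. All $o(\cdot)$ terms are uniform over the grids and matrices under discussion.

Call an $n\times p$ matrix $\xi$ a *noise matrix* if its entries are independent, centered, uniformly subexponential and of variance at most one. Truncating at $CL$ and recentering gives $\xi'$ with $\mathbb E\|\xi-\xi'\|^2\le N^{-2}$. Talagrand's inequality [14] says that a convex 1-Lipschitz function of $\xi'$ differs from its median by more than $t$ with probability at most $4\exp(-ct^2/L^2)$. Hence, for any finite deterministic family $\mathcal F$ of such functions,
$$
\max_{f\in\mathcal F}|f(\xi)-\mathbb Ef(\xi)|\le CL\sqrt{L+\log|\mathcal F|},\qquad \operatorname{var}f(\xi)\le CL^2. \tag{3}
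$$

We also use the following result. Let $X$ be a sum of independent centered symmetric matrices of order $m\ge2$, each of operator norm at most $\delta\le1$. Suppose that the covariance matrix of the entries of $X$ has operator norm at most $\delta^2$. If $Z^{-1}+\mathbb E\,XZX\preceq I$ for some $Z\succ0$, then
$$
\mathbb E\|X\|_{\rm op}\le1+C\delta^{1/3}\log m. \tag{4}
$$
This is the inequality of Brailovskaya and van Handel [5], stated in [4, Theorem 1.4], combined with the bounds $\|\mathbb EX^2\|_{\rm op}^{1/2}\le\|X_{\rm free}\|\le1$ of Pisier and Lehner [4, Lemmas 2.4 and 2.5].

**Lemma 3.** Fix $r$, a noise matrix $\xi$, and a deterministic family of $\exp\{o(N/L^2)\}$ grids. Simultaneously for these grids and all $r$-tiled $D$,
$$
\langle\xi,D\rangle\le\sum_a\sqrt{m_an_a}\,\|D_a\|+o(\sqrt N)\|D\|,\qquad m_a=\operatorname{rank}\{(I-\Pi_a)D_a\}.
$$
In particular, $|\langle\xi,D\rangle|\le C\sqrt N\|D\|$. The bound is $o(\sqrt N)\|D\|$ if the strips with $D_a\ne0$ have total size $o(N)$.

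**Proof.** Let $\|D\|=1$. Let the columns of $Q_a$ be an orthonormal basis of $\operatorname{range}\Pi_a+\operatorname{range}D_a$. Then
$$
Q_a^\top Q_a=I,\qquad\|(I-\Pi_a)Q_a\|^2=m_a. \tag{5}
$$
The tiles of $D$ are $Q_aM_{ab}Q_b^\top$, with cores $M_{ab}$ of bounded size. Put $M_{ba}=M_{ab}^\top$ and $\mu_a^2=\sum_b\|M_{ab}\|^2=\|D_a\|^2$.

Fix the grid, the $m_a$ and the cores. Let $\Psi(\xi)$ be the supremum of $\langle\xi,D\rangle$ over all $Q_a$ of the given dimensions that satisfy (5). It is convex and 1-Lipschitz. To bound its expectation, we may replace $\xi$ by $\xi'$.

Let $X$ be the symmetric block matrix indexed by all rows and columns whose $(i,j)$ block is $\xi'_{ij}M_{ab}$, for a row $i\in a$ and a column $j\in b$. Its row–row and column–column blocks vanish. If $\mathbf q$ stacks the rows of all $Q_a$, then $2\langle\xi',D\rangle=\mathbf q^\top X\mathbf q$. Define
$$
\tilde m_a=m_a+(K+1)N^{-1/4},\qquad \tilde n_a=n_a+\sqrt N,\qquad z_a=\frac{\sqrt{\tilde m_a/\tilde n_a}}{\mu_a+1/N},
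$$
$$
Z=\bigoplus_az_a(I+N^{1/4}\Pi_a)\otimes I,\qquad W_a=\sum_bz_b\tilde n_bM_{ab}M_{ab}^\top,\qquad H=Z^{-1}+\bigoplus_aI\otimes W_a.
$$
By independence, $\mathbb E\,XZX$ is block diagonal. Since $\operatorname{tr}(I+N^{1/4}\Pi_b)\le\tilde n_b$, it is at most $\bigoplus_aI\otimes W_a$. Thus $\tilde X=H^{-1/2}XH^{-1/2}$ and $\tilde Z=H^{1/2}ZH^{1/2}$ satisfy $\tilde Z^{-1}+\mathbb E\tilde X\tilde Z\tilde X\preceq I$.

Next, $H\succeq H_0:=\bigoplus_aI\otimes H_a$, where $H_a=(2N^{1/4}z_a)^{-1}I+W_a$. From $H_a\succeq z_b\tilde n_bM_{ab}M_{ab}^\top$ and $H_b^{-1}\preceq2N^{1/4}z_bI$, we obtain
$$
\|H_a^{-1/2}M_{ab}H_b^{-1/2}\|_{\rm op}^2\le2N^{-1/4}.
$$
The summands of $H_0^{-1/2}XH_0^{-1/2}$ have disjoint supports. That matrix therefore meets the two smallness conditions of (4) with $\delta=CLN^{-1/8}$. Conjugation by the contraction $H^{-1/2}H_0^{1/2}$ preserves both. Hence $\mathbb E\|\tilde X\|_{\rm op}\le1+o(1)$.

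By (5),
$$
\mathbf q^\top H\mathbf q\le\sum_a\Big(\frac{\tilde m_a}{z_a}+z_a\tilde n_a\mu_a^2\Big)\le2\sum_a\sqrt{\tilde m_a\tilde n_a}\,(\mu_a+1/N).
$$
We have $\sum_a(\tilde m_a\tilde n_a-m_an_a)=O(N^{3/4})$ and $\sum_a\mu_a^2=2$. Since $\mathbf q^\top X\mathbf q\le\|\tilde X\|_{\rm op}\,\mathbf q^\top H\mathbf q$, it follows that
$$
\mathbb E\Psi\le\sum_a\sqrt{m_an_a}\,\mu_a+o(\sqrt N).
$$

The cores lie on a sphere of dimension $O(\sqrt N)$, which has an $N^{-2}$-net of size $\exp(C\sqrt NL)$. Apply (3) over the grids, the $m_a$ and these nets. Both $\Psi$ and its bound are $O(NL)$-Lipschitz in the cores, so the result extends to all cores. $\diamondsuit$

**Theorem 1.** Assume (C1)–(C4).

(a) In every family, $\Gamma_{k_0}=k_0N+qp+o_P(N)$, and
$$
\Gamma_k-\Gamma_{k_0}\ge(k-k_0)\Lambda(\mathcal S)-o_P(N),\qquad k_0\le k\le K.
$$
With probability tending to one, $\Gamma_K\le CN$, and $\Gamma_k\le-cd^2$ for $k<k_0$.

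(b) If the family is normal or $\phi\le L^{-4}$, then
$$
\Gamma_k-\Gamma_{k_0}=(k-k_0)\Lambda(\mathcal S)+o_P(N),\qquad k_0\le k\le K.
$$

**Proof.**

*Step 1: a rough bound.* Put $\Delta=(\Theta-\Theta_0)/\sqrt\phi$ and $\sigma_{ij}^2=\psi''(\theta_{0,ij})\phi/\phi_j$. On $\mathcal S$, let $\zeta_{ij}$ be $x_{ij}$ standardized to mean zero and variance one. Off $\mathcal S$, let the $\zeta_{ij}$ be independent standard normal variables. By (C2), the cumulant generating functions are uniformly bounded near zero, so $\zeta$ is a noise matrix.

With the true dispersions, twice the loglikelihood ratio is
$$
\Gamma(\Delta)=\sum_{\mathcal S}\{2\sigma_{ij}\zeta_{ij}\Delta_{ij}-\rho_{ij}(\Delta_{ij})\}.
$$
By Taylor's theorem, whenever $\theta_{0,ij}+\sqrt\phi\,t\in\mathcal H$,
$$
ct^2\le\rho_{ij}(t)\le Ct^2,\qquad|\rho_{ij}(t)-\sigma_{ij}^2t^2|\le C\sqrt\phi\,|t|^3. \tag{6}
$$
In the normal case, $\rho_{ij}(t)=\sigma_{ij}^2t^2$.

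Every candidate $\Delta$ has rank at most $2K+1$ and norm at most $R^2$. For any such matrix, Lemma 2 applied to an orthonormal basis of its column space gives a coarse grid with
$$
\|\Delta\|_\partial^2\le L^{-1}(\|\Delta\|_{\mathcal S}^2+1). \tag{7}
$$
We always add the cuts that Lemma 2 gives for $\bar U$ and $V$. Lemma 3, applied to $\Delta\mathbf 1_{\mathcal S^+}$ and a constant multiple of $\sigma\circ\zeta\mathbf 1_{\mathcal S}$, yields
$$
\Big|\sum_{\mathcal S}\sigma_{ij}\zeta_{ij}\Delta_{ij}\Big|\le C\sqrt N(\|\Delta\|_{\mathcal S}+1). \tag{8}
$$
Hence $\Gamma(\Delta)\le CN-c\|\Delta\|_{\mathcal S}^2$.

Using $\hat\phi_j$ multiplies the terms of column $j$ by $1+o_P(1)$. By (6), and by (8) for $\Delta$ with rescaled columns, this changes $\Gamma(\Delta)$ by $o_P(1)(N+\|\Delta\|_{\mathcal S}^2)$. The rough bound thus also holds with the $\hat\phi_j$, and $\Gamma_K\le CN$. For $k\ge k_0$, we may use the true dispersions and restrict to $\|\Delta\|^2_{\mathcal S}\le CN$.

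*Step 2: too few components.* Call a band *regular* if its length is at least $h$ and one of its rows (or columns) has a run. The other bands have total length at most $CBL^3h+o(N)=o(N)$.

The part of $\mathcal S^+$ in a band $A$ is a product set $\mathcal S_A$. Let $\Xi$ and $\Xi_0$ be the restrictions of $\Theta/\sqrt\phi$ and $\Theta_0/\sqrt\phi$ to $\mathcal S_A$, with column means removed if $q=1$. Then $\operatorname{rank}\Xi\le k$ and $\|\Xi-\Xi_0\|\le\|\Delta\|_{\mathcal S_A}$. For regular $A$, (C4) shows that $\Xi_0$ has rank $k_0$, and its nonzero singular values $\lambda$ satisfy
$$
\lambda^2\ge s^2w|A|/\phi\ge|A|d^2/N. \tag{9}
$$
If $k<k_0$, apply the Eckart–Young theorem in each regular row band and sum. This gives $\|\Delta\|^2_{\mathcal S^+}\ge cd^2$. By (7) and Step 1, $\Gamma_k\le-cd^2$.

*Step 3: weights and tangent spaces.* Divide the rows and the columns into at most $L$ colors each, by rounding $u_i$ and $(\gamma_j,v_j,\phi_j/\phi)$ to a mesh that tends to zero. In the normal case, round only $\phi_j/\phi$. We obtain weights $\omega_{ij}\in[c,C]$ that depend only on the colors and satisfy $\max_{\mathcal S}|\omega_{ij}-\sigma_{ij}|\to0$.

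The grids below refine both the bands and the colors. The sets $\mathcal S^+$ and $\partial$ always refer to the underlying coarse grid. If $\Delta$ has bounded rank, $\|\Delta\|_{\mathcal S}^2=O(N)$ and $\|\Delta\|_\partial^2=o(N)$, then
$$
\sum_{\mathcal S}\sigma_{ij}\zeta_{ij}\Delta_{ij}=\langle\zeta,\omega\circ\Delta\mathbf 1_{\mathcal S^+}\rangle+o(N). \tag{10}
$$
To see this, apply Lemma 3 twice. First pair a rescaling of $(\sigma-\omega)\circ\zeta\mathbf 1_{\mathcal S}$ with $\Delta\mathbf 1_{\mathcal S^+}$. Then pair $\zeta\mathbf 1_{\mathcal S^c}$ with $\omega\circ\Delta\mathbf 1_\partial$.

For a strip $a$, let $\Omega_a$ be the diagonal matrix of the weights $\omega\mathbf 1_{\mathcal S^+}$ along any of its rows (or columns). Let $P_a$ project onto the range of $\Omega_aV$ for a row strip, and of $\Omega_a\bar U$ for a column strip. For strips in regular bands, let $T_a$ be the space of matrices supported on strip $a$ with $D_a=(I-\Pi_a)D_aP_a$. We record three properties.

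First, these spaces are mutually orthogonal. Indeed, if $a$ and $b$ are of opposite kinds, then
$$
(I-\Pi_a)D_a=0\quad\text{for }D\in T_b, \tag{11}
$$
because the weight is constant on their common tile. The sum $T$ of all $T_a$ has dimension $k_0N+qp-o(N)$.

Second, a row of a matrix in $T_a$, for a row strip, has the form $\Omega_aVy$. For a column strip, a column has the form $\Omega_a(qy_0\mathbf 1+Uy)$. Suppose this vector has norm $t$. Restricting it to a run and using (C4) gives
$$
\|y\|\le Ct/\sqrt{sw},\qquad q|y_0+\bar u^\top y|\le Ct/\sqrt w, \tag{12}
$$
where the second bound concerns columns and $\bar u$ is the mean over the run. All coefficients are thus at most $N^Ct$. Lemma 2 gives
$$
\|D\|_\partial^2\le CL^{-1}\|D\|^2,\qquad D\in T. \tag{13}
$$

Third, the projection of $\zeta$ onto $T_a$ is $(I-\Pi_a)\zeta_aP_a$, whose rows have bounded expected squared norms. By (3), all these rows have norm at most $N^{1/8}$, uniformly over any deterministic family of $\exp(CBL^4)$ grids. Note that $\sqrt{\phi/(sw)}=\phi^{1/4}d^{-1/2}=o(N^{-1/4})$. In the non-normal case, (12) therefore shows that the projection $Y$ of $\zeta$ onto any sum of spaces $T_a$ satisfies
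$$
\sqrt\phi\,\max_{ij}|Y_{ij}|=o(1). \tag{14}
$$

*Step 4: upper bounds.* Let $k=k_0+m$ and $\|\Delta\|^2_{\mathcal S}\le CN$. Take the coarse grid of (7).

If the family is normal or $m=0$, put $\mathcal I=\mathcal J=\emptyset$. Otherwise assume $\phi\le L^{-4}$. Let $\mathcal I$ and $\mathcal J$ be the sets of rows and columns containing a cell of $\mathcal S$ with $\sqrt\phi|\Delta_{ij}|>L^{-1/4}$. They have size $O(NL^{-7/2})$, so there are $\exp\{o(N/L^2)\}$ possible pairs.

Refine the bands by the colors and by $\mathcal I,\mathcal J$. Let $D=\omega\circ\Delta$ on $\mathcal S^+\setminus(\mathcal I\times\mathcal J)$, and let $D=0$ elsewhere. By (10) and the last statement of Lemma 3,
$$
\Gamma(\Delta)=2\langle\zeta,D\rangle-\sum_{\mathcal S}\rho_{ij}(\Delta_{ij})+o(N). \tag{15}
$$

Put $\eta=(N/d^2)^{1/4}$, which tends to zero. Call a band $A$ *good* if it is regular and $\|\Delta\|_{\mathcal S_A}^2\le\eta^2|A|d^2/N$. Call a strip good if it lies in a good band and outside $\mathcal I$ and $\mathcal J$. The other strips have total size at most $C\eta^2N+o(N)=o(N)$.

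In a good band, write $\Xi$ in $2\times2$ block form in the singular bases of $\Xi_0$, with $\Xi_{11}$ of order $k_0$. By (9), $\Xi_{11}$ is invertible, and
$$
\|\Xi_{21}\Xi_{11}^{-1}\Xi_{12}\|\le2\eta\|\Delta\|_{\mathcal S_A}.
$$
The Schur complement $\Xi_{22}-\Xi_{21}\Xi_{11}^{-1}\Xi_{12}$ has rank at most $m$. Thus, on $\mathcal S_A$, the matrix $\Delta$ is a sum of four terms: one with left factor $\bar U$, one with right factor $V^\top$, one of rank at most $m$, and one of norm at most $2\eta\|\Delta\|_{\mathcal S_A}$. On good strips, the first two terms are annihilated in $(I-\Pi_a)D_a(I-P_a)$. Hence
$$
(I-\Pi_a)D_a(I-P_a)=E_a+E_a',\qquad\operatorname{rank}E_a\le m,\qquad\sum_{a\text{ good}}\|E_a'\|^2=o(N).
$$

Let $P$ project onto the sum of the good $T_a$, and put $D'=D-PD$. This matrix is supported on $\mathcal S^+$ and is $(4K+2)$-tiled. By (7) and (13), $\|D'\|_\partial^2=o(N)$. By (11), $(I-\Pi_a)D_a'=E_a+E_a'$ on good strips.

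Let $\Pi_a'$ project onto $\operatorname{range}\Pi_a+\operatorname{range}E_a$ for good strips, and let $\Pi_a'=I$ otherwise. The matrix $D''$ with tiles $\Pi_a'D'_{ab}\Pi_b'$ is within $o(\sqrt N)$ of $D'$. It has $m_a\le m$ on good strips. Applying Lemma 3 to $D''$ and $D'-D''$ gives
$$
\langle\zeta,D'\rangle\le\sqrt m\sum_a\sqrt{n_a}\,\|D_a'\|+o(N).
$$
Deleting the tiles in $\partial$ changes the sum by $o(N)$. The remaining nonzero tiles lie in $\mathcal S$. Spread the squared norm of each uniformly over its cells. The sum is then exactly $F$ of the resulting measure on $\mathcal S$. Therefore
$$
\langle\zeta,D'\rangle\le\sqrt{m\Lambda}\,\|D'\|+o(N). \tag{16}
$$
Also, (3) applied to the projections onto $T$ gives $\|P\zeta\|^2\le k_0N+qp+o(N)$.

Suppose that the family is normal, or that $m\ge1$ and $\phi\le L^{-4}$. By (6), (7) and the choice of $\mathcal I,\mathcal J$, we have $\sum_{\mathcal S}\rho_{ij}(\Delta_{ij})\ge\|D\|^2-o(N)$. Since $PD$ and $D'$ are orthogonal, (15) and (16) yield
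$$
\Gamma(\Delta)\le\|P\zeta\|^2+m\Lambda+o(N)\le k_0N+qp+m\Lambda+o(N). \tag{17}
$$

It remains to prove (17) for $m=0$ in a non-normal family. Put $Y=P\zeta$. By (15), (16) and (7),
$$
\Gamma(\Delta)\le\sum_{\mathcal S}\{2\omega_{ij}Y_{ij}\Delta_{ij}-\rho_{ij}(\Delta_{ij})\}+o(N).
$$
A summand can be positive only if $|\Delta_{ij}|\le C|Y_{ij}|$. By (6) and (14), it is then at most $\{1+o(1)\}Y_{ij}^2$. This gives (17) again.

*Step 5: a nearly optimal scaling.* For the lower bound, we first use a bounded version of Sinkhorn scaling [13]. Minimize
$$
\log\sum_{\mathcal S}\omega_{ij}^2e^{f_i+g_j}-\sum_i\pi^*_{i\cdot}f_i-\sum_j\pi^*_{\cdot j}g_j
$$
over $|f_i|,|g_j|\le L^{3/2}$. Let $\pi_{ij}\propto\omega_{ij}^2e^{f_i+g_j}$ be the resulting distribution on $\mathcal S$. Let $\delta$ be the total $\ell_1$ distance between the marginals of $\pi$ and $\pi^*$. The first-order conditions give
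$$
L^{3/2}\delta=\sum_{\mathcal S}(\pi^*_{ij}-\pi_{ij})\log(\pi_{ij}/\omega_{ij}^2)\le\log|\mathcal S|+C.
$$
Hence $\delta\to0$, and this remains true after rounding $f$ and $g$ to multiples of $1/L$. We may now write $\pi_{ij}=\omega_{ij}^2\alpha_i^2\beta_j^2$, where $\alpha$ and $\beta$ take $O(L^{5/2})$ positive values bounded by $\exp(CL^{3/2})$.

Take the coarse grid of Lemma 2 for $\alpha$, $\bar U$ and $V$. Refine it by the colors and by the values of $\alpha$ and $\beta$. This deterministic grid has $O(BL^7)$ strips. Call a strip *large* if $n_a\ge N^{11/20}$. The other strips have total size $O(N^{3/4}L^7)=o(w)$.

For tiles in $\mathcal S^+$ with both strips large, put $c_{ab}=c_{ba}=\omega_{ab}\alpha_a\beta_b\sqrt{n_an_b}$. Put $c_{ab}=0$ otherwise, and let $c_a^2=\sum_bc_{ab}^2$. By Lemmas 1(e) and 2, spreading $c_{ab}^2$ uniformly over each tile gives a measure within $o(1)$ of $\pi$ in $\ell_1$. Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$,
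$$
\sum_{\rm tiles}c_{ab}^2=1+o(1),\qquad\sum_{{\rm tiles\ in\ }\partial}c_{ab}^2=o(1),\qquad\sum_ac_a\sqrt{n_a}=\sqrt\Lambda+o(\sqrt N). \tag{18}
$$

Let $\mathcal D$ be the set of matrices with tiles $\sqrt\Lambda\,c_{ab}\sum_{l=1}^me_a^l(e_b^l)^\top$. Here, for each large strip, $e_a^1,\dots,e_a^m$ are orthonormal vectors in $\ker\Pi_a$ with coordinates bounded by $L^2/\sqrt{n_a}$. Every $D\in\mathcal D$ has the following properties.

- It is orthogonal to $T$, with $\|D\|^2=m\Lambda+o(N)$ and $\|D\|_\partial^2=o(N)$.
- It equals $\omega\circ E\mathbf 1_{\mathcal S^+}$, where $\operatorname{rank}E\le m$ and $|E_{ij}|\le\exp(CL^{3/2})$. This follows from the product form of $c_{ab}$.
- It satisfies $|D_{ij}|\le\varepsilon_{ij}$, for deterministic numbers with $\sum\varepsilon_{ij}^2\le CNL^8$ and $\max\varepsilon_{ij}\le CN^{-1/20}L^4$.

*Step 6: fitting the noise.* We show that $\Phi(\zeta):=\max_{D\in\mathcal D}\langle\zeta,D\rangle\ge m\Lambda-o(N)$.

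First replace $\zeta$ by a standard Gaussian matrix $G$, with tiles $G_{ab}$ and $G_{ba}=G_{ab}^\top$. We use a stripwise version of Gaussian tridiagonalization [9]. For each large strip, choose $z_a^0$ uniformly on the unit sphere of $\ker\Pi_a$. Recursively, let $y_a^t$ be the projection of $\sum_bc_{ab}G_{ab}z_b^t$ onto $\ker\Pi_a\cap\{z_a^0,\dots,z_a^t\}^\perp$, and put $z_a^{t+1}=y_a^t/\|y_a^t\|$. If $c_a=0$, choose $z_a^{t+1}$ uniformly on the unit sphere of that space. Run $m\tau$ steps, where $\tau=\lceil L\rceil$.

Condition on the vectors chosen through time $t$ and on all products $G_{ab}z_b^r$ with $r<t$. The compressions of the tiles to the orthogonal complements of $z^0,\dots,z^{t-1}$, on both sides, are still independent standard Gaussian matrices. So $y_a^t$ is an isotropic Gaussian vector with variance $c_a^2$ in dimension $n_a-O(L)$. Uniformly in $a$ and $t$, we get
$$
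\|y_a^t\|=\{1+o(1)\}c_a\sqrt{n_a},\qquad \|z_a^t\|_\infty\le C\sqrt{L/n_a}.
$$

Put $J_{rt}=\sum_{\rm tiles}c_{ab}(z_a^r)^\top G_{ab}z_b^t$. By construction, $J_{rt}=0$ if $|r-t|\ge2$. Each $J_{tt}$ is centered normal with bounded variance. By (18),
$$
J_{t+1,t}+J_{t,t+1}=\sum_a\|y_a^t\|=\sqrt\Lambda+o(\sqrt N).
$$
The vectors $e_a^l=\tau^{-1/2}\sum_{t=(l-1)\tau}^{l\tau-1}z_a^t$ therefore define $D\in\mathcal D$ with $\langle G,D\rangle=m\Lambda+o(N)$. Since $\mathcal D=-\mathcal D$, we have $\Phi\ge0$. Hence $\mathbb E\Phi(G)\ge m\Lambda-o(N)$.

We transfer this bound by Lindeberg replacement, as in [7]. Take a $1/N$-net $\mathcal N$ of $\mathcal D$ with $\log|\mathcal N|\le CNL$, and put
$$
\tilde\Phi(\xi)=L^{-2}\log\sum_{D\in\mathcal N}\exp(L^2\langle\xi,D\rangle).
$$
For both $G$ and $\zeta$, the expectations of $\Phi$ and $\tilde\Phi$ differ by $O(N/L)$. The third derivative of $\tilde\Phi$ in $\xi_{ij}$ is bounded by $CL^4\varepsilon_{ij}^3$. The entries of $G$ and $\zeta$ have the same first two moments and bounded third moments. Replacing them one at a time changes $\mathbb E\tilde\Phi$ by at most $CL^4\sum\varepsilon_{ij}^3=o(N)$. Finally, $\Phi$ is convex and $O(\sqrt N)$-Lipschitz, so (3) proves the claim.

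*Step 7: lower bounds.* Let $D\in\mathcal D$ attain $\Phi(\zeta)$, with associated matrix $E$. Let $Y$ be the projection of $\zeta$ onto $T$ for the grid of Step 5. By (3), $\|Y\|^2=k_0N+qp+o(N)$. On $\mathcal S^+$, write
$$
Y=\omega\circ(U_1V^\top+q\mathbf 1\gamma_1^\top+UV_1^\top),
$$
where (12) gives $\|U_1\|^2,\|V_1\|^2\le CN/(sw)$. Consider
$$
\Theta=q\mathbf 1(\gamma+\sqrt\phi\,\gamma_1)^\top+(U+\sqrt\phi\,U_1)(V+\sqrt\phi\,V_1)^\top+\sqrt\phi\,E.
$$
On $\mathcal S^+$, we have $\omega\circ\Delta=Y+D+\omega\circ(\sqrt\phi\,U_1V_1^\top)$. The last term has squared norm at most $CN^2/d^2=o(N)$. By the row bounds in Step 3, its entries are $O(N^{1/4}/d)=o(1)$.

All entries of $\Theta$ are bounded by $R$. In the non-normal case, (14) also gives $\sqrt\phi\max_{\mathcal S}|\Delta_{ij}|=o(1)$. Thus $\Theta\in\mathcal M_{k_0+m}$. By (6), (10), (13) and Lemma 3,
$$
\Gamma(\Delta)=2\langle\zeta,Y+D\rangle-\|Y\|^2-\|D\|^2+o(N)\ge k_0N+qp+m\Lambda-o(N).
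$$
Together with (17), this proves both parts. $\diamondsuit$

### 2.4 Penalized Likelihood for Number of PCs

For a deterministic $\kappa=\kappa_N\ge0$, the estimator of [16] is
$$
\hat k_\kappa=\mathop{\arg\min}_{0\le k\le K}\mathrm{GIC}_\kappa(k),\qquad \mathrm{GIC}_\kappa(k)=-2\sup_{\mathcal M_k}\ell+\kappa k(n+p-k).
$$
Put $\kappa^*=\Lambda(\mathcal S)/N$. By Lemma 1, $1-o(1)\le\kappa^*\le2$.

**Theorem 2.** Assume (C1)–(C4) and $\kappa N=o(d^2)$.

(a) In every family, if $k_0<K$ and $\limsup(\kappa-\kappa^*)<0$, then $P(\hat k_\kappa>k_0)\to1$.

(b) If the family is normal or $\phi\le L^{-4}$, and $\liminf(\kappa-\kappa^*)>0$, then $P(\hat k_\kappa=k_0)\to1$.

(c) In every family, there is a constant $\kappa_1$ such that $P(\hat k_\kappa=k_0)\to1$ whenever $\kappa\ge\kappa_1$.

For bounded $\kappa$, the condition $\kappa N=o(d^2)$ is already part of (C4).

**Proof.** We have
$$
\mathrm{GIC}_\kappa(k)-\mathrm{GIC}_\kappa(k_0)=\kappa(k-k_0)\{N+O(1)\}-(\Gamma_k-\Gamma_{k_0}).
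$$
For $k<k_0$, Theorem 1(a) shows that this is at least $cd^2-C\kappa N>0$. Under (a), it is negative at $k=k_0+1$. Under (b), it equals $(k-k_0)(\kappa-\kappa^*)N+O(\kappa)+o_P(N)$ for $k>k_0$, which is positive. Part (c) follows from $\Gamma_K\le CN$ and $\Gamma_{k_0}\ge0$. $\diamondsuit$

**Corollary 1.** Assume (C1)–(C4), and let the family be normal or $\phi\le L^{-4}$. Every fixed $\kappa>2$ is consistent, whatever the shape. AIC is consistent if $\limsup\nu/N<1/2$. In particular, AIC is consistent if $n/p$ stays away from one.

**Proof.** Combine Theorem 2(b) with Lemma 1(a) and (d), and note that $\nu\le\min(n,p)$. $\diamondsuit$

## 3 Application

We evaluate the critical value for two regions and then consider count data.

### 3.1 An Image with a Window Removed

The first image example in [16] uses the pixels between two rectangular windows. Take $n=p$ and remove a central square of side $tn$, where $0<t<1$. If $t\le1/2$, then $\nu=n-O(1)$, so $\kappa^*\to2$.

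If $t>1/2$, the rows and columns that miss the window cover $\mathcal S$, so $\nu\le2(1-t)n+O(1)$. The region also contains product sets of sizes $tn\times(1-t)n$ and $(1-t)n\times tn$, with disjoint rows and columns. Lemma 1(c) and (d) give
$$
\kappa^*\to1+2\sqrt{t(1-t)}<2.
$$
Thus AIC is consistent for a normal square image once the window is wider than half the image.

### 3.2 A Curved Region

Take $n=p$ and $\mathcal S=\{(i,j):\sqrt{i/n}+\sqrt{j/n}\le1\}$. In Lemma 1(b), put $y_i=z_i=\sqrt t/(\sqrt t+\sqrt{1-t})$ with $t=\sqrt{i/n}$. This gives
$$
\kappa^*\le\int_0^1\Big(1+\sqrt{(1-t)/t}\Big)2t\,dt=1+\pi/4.
$$
For the reverse bound, fix $r$ and put $t_l=l/r$. Apply Lemma 1(c) to the rectangles given by $\sqrt{i/n}\in(t_{l-1},t_l]$ and $\sqrt{j/n}\in(1-t_{l+1},1-t_l]$, for $1\le l<r$. Letting $n\to\infty$ and then $r\to\infty$ gives the same value. Hence $\kappa^*\to1+\pi/4$.

### 3.3 Count Data

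Theorem 2(b) covers Poisson rates with exposures $1/\phi_j$ and binomial proportions with $1/\phi_j$ trials, provided these are comparable to a number between $L^4$ and $N^C$.

Some condition on the dispersion is necessary. Take independent Bernoulli$(1/2)$ entries on a complete matrix, with $p=100n$, $k_0=q=0$, $K\ge1$ and $\mathcal H=[-4,4]$. Then $\kappa^*=121/101<1.2$. Fit the first row by $\pm4$ according to the observations, and fit all other rows by zero. This shows that
$$
\Gamma_1\ge2p\log\{2/(1+e^{-4})\}>1.33N.
$$
So $\kappa=1.3$ overfits, although it exceeds $\kappa^*$.

## 4 Discussion

Under (C1)–(C4), the tuning parameter in FPCA need not diverge. For normal data and for small dispersion, its critical value can be computed from the region before any data are seen. The choice matters for weak components. A constant penalty is consistent when $d^2/N\to\infty$, whereas Theorem 2 covers BIC only when $d^2/(N\log N)\to\infty$.

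The results concern the global maximum of the likelihood, and we do not prove that an alternating algorithm finds it. They do not decide the boundary case $\kappa-\kappa^*\to0$, which for AIC occurs exactly when $\nu/N\to1/2$. They also do not cover scattered missing entries or a growing number of components. For binary data, the threshold lies between $\kappa^*$ and a constant, and Section 3.3 shows that it can exceed $\kappa^*$. We have not determined its exact value.
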